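\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ee}{\mathrm{e}}

\title{\bf The Almost Sure Threshold between Agreement and Disagreement over Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Symmetric gossip with attraction and repulsion is studied. Two nodes that meet move towards each other with weight $T\in(0,1)$ and probability $\alpha$, or away from each other with weight $S>0$ and probability $\gamma$. Shi, Johansson and Johansson proved almost sure agreement when $\gamma/\alpha<T(1-T)/(S(1+S))$, which is the mean-square threshold, and almost sure divergence under much stronger repulsion. We show that, in the limit of large degree, the almost sure transition occurs at
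\[
\kappa_\star=\max_{1\le p\le2}\frac{1-T^p-(1-T)^p}{S^p+(1+S)^p-1}.
\]
Precisely, fix $\varepsilon>0$ and take any connected network in which every node gives a sufficiently small share of its meetings to each neighbor. Agreement holds almost surely if $\gamma/\alpha\le\kappa_\star-\varepsilon$. If $\gamma/\alpha\ge\kappa_\star+\varepsilon$ and $T\ne1/2$, every nonconstant initial state diverges almost surely. The required share depends only on $T,S,\varepsilon$, and no expansion, regularity or size condition is imposed. We also prove an agreement criterion with no degree restriction. For fixed $T\neq 1/2$ and $S\to\infty$, the ratio $\gamma/\alpha$ that all connected networks tolerate is $S^{-1+o(1)}$, whereas the mean-square criterion gives order $S^{-2}$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Averaging protocols have to work in the presence of faults, corrupted messages and hostile participants. Shi, Johansson and Johansson \cite{sjj} proposed a simple model for this situation. Nodes meet in random pairs, and a meeting results in attraction, neglect or repulsion. The basic question is how much repulsion the network can absorb.

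Second moments give one answer, but they can be dominated by very unlikely trajectories. A network may therefore reach agreement in almost every run while its mean-square error explodes. Our aim is to locate the transition seen by the trajectories themselves.

\subsection{Related Work}
For symmetric updates with constant weights, the main theorem of \cite{sjj} (Theorem~5 there) is formulated through
\[
D_0=\gamma S(1+S)-\alpha T(1-T).
\]
On every connected network, $D_0<0$ gives almost sure (a.s.) agreement, and $D_0>0$ gives growth of the second moment. A.s.\ divergence is obtained for almost all initial states if $T\neq1/2$ and $D_0$ is large in a sense that depends on the network. The a.s.\ behavior in between is left undecided.

Models in which every link has a fixed sign were studied in \cite{links,beliefs} and surveyed in \cite{survey}. Theorem~3 of \cite{beliefs} gives one threshold for a.s.\ convergence and another for a.s.\ divergence, and the gap between them is left open there. Repulsion triggered by a large difference of opinion is treated in \cite{lm}. A.s.\ consensus results for multilayer networks appear in \cite{li}, where sharp thresholds are proposed as a further problem. We know of no earlier determination of the a.s.\ threshold for the model of \cite{sjj}.

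The moment function behind $\kappa_\star$ is familiar from mean-field kinetic equations with linear collision rules \cite{pt,blm,bkm}. Optimization over a fractional moment is also classical for directed polymers on trees, including those with complex weights \cite{des}. These works suggest the formula, but they concern infinite populations or trees. Here time tends to infinity on a fixed finite network, which may have bottlenecks and very unequal meeting rates.

Our control of the topology is a time-dependent $\ell^p$ relative of the localization of electrical flows, found by Schild, Rao and Srivastava \cite{srs} and sharpened by Gurel-Gurevich, Nachmias and Sachdeva \cite{gns}. From the latter we take the idea of splitting a heat kernel at half time and comparing it with a dissipation by the Cauchy--Schwarz inequality. The pairing of $\ell^p$ dissipation with a maximal function comes from Stein \cite{stein}.

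\subsection{Main Contribution}
We replace $D_0$ by the convergence measure
\begin{equation}\label{D}
D_\star=\min_{1\le p\le2}D(p),\qquad
D(p)=\gamma\big(S^p+(1+S)^p-1\big)-\alpha\big(1-T^p-(1-T)^p\big).
\end{equation}
Note that $D(2)=2D_0$. Theorem~\ref{main} shows that, on all connected networks whose meetings are sufficiently spread out, $D_\star<0$ gives a.s.\ agreement, and $D_\star>0$ with $T\ne1/2$ gives a.s.\ divergence. Both occur exponentially fast. Thus the independence of topology that \cite{sjj} found for second moments holds for trajectories too, in the limit of large degree, but in general at a different threshold. Neither restriction can be dropped from the divergence statement (Remark~\ref{sharp}). The case $D_\star=0$ is not decided.

We also extend the agreement region on arbitrary connected networks. For every $p\in(1,2]$, the condition $\gamma S(1+S)^{p-1}\le c_{p,T}\,\alpha$ suffices, with $c_{p,T}>0$ independent of the network. For $T\ne1/2$ this identifies the optimal exponent of $S$ (Theorem~\ref{all}).

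\subsection{Outline}
Section~2 fixes the model and the notation. Section~3 estimates how a disturbance spreads when there is no repulsion. Section~4 proves the agreement and divergence criteria and collects them into the two theorems. Section~5 concludes.

\section{Problem Definition}
We write $\mathbf e_i$ for the unit vectors of $\mathbb R^n$, $\mathbf 1$ for the all-ones vector, and $|\cdot|_q$ for the $\ell^q$ norm.

\subsection{Node Pair Selection}
There are $n\ge3$ nodes and a stochastic matrix $A=[a_{ij}]$ with zero diagonal. At each step, independently, a uniformly chosen node $i$ contacts node $j$ with probability $a_{ij}$. Put
\[
w_{ij}=a_{ij}+a_{ji},\qquad d_i=\sum_jw_{ij},\qquad Q_{ij}=w_{ij}/d_i .
\]
The edges are the pairs $e=\{i,j\}$ with $w_e=w_{ij}>0$. Edge $e$ is selected with probability $w_e/n$.

\medskip
\noindent{\bf A1.} {\em (Connectivity)} The graph formed by the edges is connected.
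\medskip

Orient the edges arbitrarily, and set $b_e=\mathbf e_i-\mathbf e_j$, $\nabla_ex=b_e^\top x$ and $L=\sum_ew_eb_eb_e^\top$.

\begin{defn}
The largest meeting share of the network is $\delta=\max_{i,j}Q_{ij}$.
\end{defn}
Since $d_i\ge1$, we have $\delta\le2\max a_{ij}$. In particular, $\delta\le2/d$ when nodes contact uniformly chosen neighbors in any graph of minimum degree $d$.

\subsection{State Evolution}
Fix $T\in(0,1)$, $S>0$, and probabilities $\alpha,\gamma>0$, $\beta\geq0$ with sum one.

\medskip
\noindent{\bf A2.} {\em (Symmetric Update)} If edge $e$ is selected at step $k$, then
\[
x(k+1)=(I-\theta_kb_eb_e^\top)x(k).
\]
The marks $\theta_k$ are i.i.d.\ and independent of the selections. They equal $T$ (attraction), $0$ (neglect) and $-S$ (repulsion) with probabilities $\alpha,\beta,\gamma$.
\medskip

Assumptions {\bf A1} and {\bf A2} are in force throughout.

\subsection{Problem}
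Let $\HH(k)=\max_ix_i(k)-\min_ix_i(k)$, and let $x^0=x(0)$.
\begin{defn}
(i) Exponential agreement holds if $\limsup_k k^{-1}\log\HH(k)<0$ a.s.\ for every $x^0$.

(ii) Exponential divergence holds from $x^0$ if $\liminf_k k^{-1}\log\HH(k)>0$ a.s.
\end{defn}
These properties imply, respectively, global agreement convergence and disagreement divergence in the sense of \cite{sjj}. Define
\[
\kappa(p)=\frac{1-T^p-(1-T)^p}{S^p+(1+S)^p-1},\qquad \kappa_0=\kappa(2),\qquad\kappa_\star=\max_{1\le p\le2}\kappa(p).
\]
Then $D_0$ has the sign of $\gamma/\alpha-\kappa_0$, and $D_\star$ has the sign of $\gamma/\alpha-\kappa_\star$.

\subsection{Rationale for the Measure}
When a node with value $s$ meets a node with value $0$, the value splits into $(1-\theta)s$ and $\theta s$. The sum of the $p$th powers is multiplied on average by
\[
\E\big[(1-\theta)^p+|\theta|^p\big]=1+D(p).
\]
If $\delta$ is small, the fragments rarely meet one another during the first generations. They do meet eventually, and the work lies in controlling this uniformly over networks.

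\section{Attraction vs. Neglect}
Without repulsion, neglect only slows the process down. In this section we therefore let each edge $e$ apply $I-Tb_eb_e^\top$ at the times of an independent Poisson process of rate $w_e$. Let $U_t$ be the product of these matrices up to time $t$. It is doubly stochastic, and $\E U_t=\ee^{-TtL}$. Reversing the order of the factors shows that $U_t^\top$ has the same law as $U_t$.

We use Stein's maximal theorem for symmetric Markov semigroups \cite[Chapters~III and IV]{stein}. With $P^*f=\sup_{t\ge0}|\ee^{-tL}f|$ taken coordinatewise, it states that
\begin{equation}\label{max}
|P^*f|_q\le C_q|f|_q,\qquad 1<q<\infty,
\end{equation}
where $C_q$ depends only on $q$.

\begin{lem}\label{lemmax}
For $q\in(1,2]$ and every node $i$, we have $\sum_v\sup_t\E\,U_t(i,v)^q\le C_{q,T}$.
\end{lem}
{\it Proof.} By transposition it suffices to study $u(t)=U_t\mathbf e_i$. Fix $\lambda\in(0,1]$ and let $y=\min(u,\lambda)$ coordinatewise. By concavity, a meeting on $e$ at time $s$ gives
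\[
y(s+)=(I-Tb_eb_e^\top)y(s-)+a_s,\qquad a_s\ge0.
\]
Put $a_0=y(0)$. The sum of the coordinates of $y$ increases by $|a_s|_1$ at time $s$ and never exceeds one. Hence $\sum_{s\geq0}|a_s|_1\le1$. Moreover,
\[
|y(s+)|_2^2\le|y(s-)|_2^2-2T(1-T)|\nabla_ey(s-)|^2+2\lambda|a_s|_1 ,
\]
and $|y(0)|_2^2\le2\lambda|a_0|_1$. Summing over meetings and taking expectations, we get
\begin{equation}\label{energy}
\sum_ew_e\,\E\int_0^\infty|\nabla_ey|^2ds\le\frac{\lambda}{T(1-T)} .
\end{equation}
Let $M_e$ be the compensated Poisson process of $e$. Variation of constants gives
\[
y(t)=\sum_{0\le s\le t}\ee^{-T(t-s)L}a_s+\xi(t),\qquad
\xi(t)=-T\sum_e\int_0^t\ee^{-T(t-s)L}b_e\,\nabla_ey(s-)\,dM_e(s).
\]
The first sum is at most $F=\sum_sP^*a_s$. With $r=(1+q)/2$, inequality (\ref{max}) gives $|F|_r\le C_r$ on every path. The It\^o isometry, (\ref{max}) and (\ref{energy}) give
\[
\sum_v\sup_t\E\,\xi_v(t)^2\le\sum_ew_e|P^*b_e|_2^2\,\E\int_0^\infty|\nabla_ey|^2ds\le C\lambda .
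\]
If $u_v(t)\ge\lambda$, then $F_v\ge\lambda/2$ or $\xi_v(t)\ge\lambda/2$. Therefore
\[
\sum_v\sup_t\Prob\big(u_v(t)\ge\lambda\big)\le C(\lambda^{-r}+\lambda^{-1}).
\]
Integration against $q\lambda^{q-1}d\lambda$ over $(0,1]$ proves the lemma. \hfill$\square$

\medskip
A nonnegative symmetric kernel $K$ on pairs of edges acts on $\ell^2(w)$ by $(K\phi)_e=\sum_fK(e,f)w_f\phi_f$. We denote its operator norm by $\|K\|$.

\begin{prop}\label{kernel}
For $p\in(1,2]$, the kernel $K_p(e,f)=\int_0^\infty\E|b_e^\top U_tb_f|^pdt$ satisfies $\|K_p\|\le C_{p,T}$, independently of the network.
\end{prop}
{\it Proof.} Let $q=(1+p)/2$. For $e=\{i,j\}$ put
\[
g_t(e,v)=b_e^\top U_t\mathbf e_v,\qquad m_t(e,v)=\max\{U_t(i,v),U_t(j,v)\}\ge|g_t(e,v)|.
\]
The variable $b_e^\top U_{2t}b_f$ has the law of $\sum_vg_t(e,v)g'_t(f,v)$, where $g'$ is an independent copy of $g$. Since $\sum_v|g_t(e,v)|\le2$, the numbers $c_v=|g_t(e,v)g_t'(f,v)|^{1/2}$ have sum at most $2$. By H\"older's inequality, $(\sum_vc_v^2)^p\le2^{p-1}\sum_vc_v^{p+1}$. Consequently, for $\phi\ge0$,
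\begin{align}
\sum_{e,f}w_ew_f\phi_e\phi_f\,\E|b_e^\top U_{2t}b_f|^p
&\le2\sum_v\Big(\sum_ew_e\phi_e\,\E|g_t(e,v)|^q\Big)^2\nonumber\\
&\le2\sum_vJ_t(v)\sum_ew_e\phi_e^2\,\E\,m_t(e,v)^q,\label{cs}
\end{align}
where $J_t(v)=\E\sum_ew_e\,g_t(e,v)^2m_t(e,v)^{q-2}$ and terms with $m_t=0$ are omitted. The second line uses $|g|^q\le m^{q/2}\cdot|g|m^{q/2-1}$ and the Cauchy--Schwarz inequality.

The second derivative of $s^q$ is at least $q(q-1)m^{q-2}$ on $(0,m]$. A meeting on $e$ thus lowers $|U_t\mathbf e_v|_q^q$ by at least $q(q-1)T(1-T)g_t(e,v)^2m_t(e,v)^{q-2}$. It follows that
\[
\int_0^\infty J_t(v)\,dt\le\frac1{q(q-1)T(1-T)}.
\]
Now replace $\E\,m_t(e,v)^q$ in (\ref{cs}) by its supremum over $t$, integrate, and apply Lemma~\ref{lemmax}. The quadratic form of $K_p$ is then at most $C_{p,T}\sum_ew_e\phi_e^2$. \hfill$\square$

\section{Attraction vs. Repulsion}
The agreement proofs use continuous time. Each edge carries an independent Poisson process of rate $w_e$ with i.i.d.\ marks $\theta$. Its compensated random measure is $\tilde N_e$, and $\E_\theta$ denotes an average over the mark only. All paths are taken left-continuous, so the value at a meeting time is the value before the update. For predictable, possibly complex, integrands and $q\in[1,2]$,
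\begin{equation}\label{mart}
\E\Big|\sum_e\int_0^t\phi_e(s,\theta)\,d\tilde N_e\Big|^q\le2\sum_ew_e\,\E\int_0^t\E_\theta|\phi_e(s,\theta)|^qds .
\end{equation}
For $q=1$ this is the triangle inequality. For $q=2$ it holds with equality and without the factor $2$. The Riesz--Thorin theorem gives the remaining cases.

Fix a horizon $\tau<\infty$. For a predictable process $z$ indexed by nodes or by edges, let $\langle z\rangle_q$ be the vector with entries $\E\int_0^\tau|z_\cdot(t)|^qdt$. Define the norms
\[
\|z\|_q=|\langle z\rangle_q|_{\ell^2(d)}^{1/q}\quad\text{(nodes)},\qquad
\|g\|_q=|\langle g\rangle_q|_{\ell^2(w)}^{1/q}\quad\text{(edges)}.
\]
The matrix $Q$ is a contraction on every $\ell^r(d)$, $r\geq1$. For an edge vector $\phi$, Jensen's inequality gives
\begin{equation}\label{avg}
\sum_id_i\Big(\sum_jQ_{ij}\phi_{ij}\Big)^2\le2\sum_ew_e\phi_e^2.
\end{equation}
Together with Minkowski's inequality, these facts give
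\begin{equation}\label{basic}
\|Qz\|_q\le\|z\|_q,\qquad\|\nabla z\|_q\le2\|z\|_q,\qquad\|Qz-z\|_q\le2\|\nabla z\|_q .
\end{equation}
The state process has $\|\nabla x\|_q<\infty$, because the number of updates is Poisson and each update matrix has norm at most $1+2S$. No constant below depends on $\tau$.

\begin{lem}\label{suff}
Let $p\in(1,2]$. If $\sup_\tau\|\nabla x\|_p<\infty$ for every $x^0$, then $\E\HH(k)^p$ decays geometrically and exponential agreement holds.
\end{lem}
{\it Proof.} By connectivity, $\HH\le\sum_e|\nabla_ex|$. The holding times have mean $1/n$ and are independent of the discrete chain, so $\sum_k\E\HH(k)^p<\infty$. Let $\Pi_k$ be the product of the first $k$ update matrices, restricted to $\mathbf 1^\perp$. Letting $x^0$ run through a basis shows that $\E\|\Pi_k\|^p\to0$. This sequence is submultiplicative and hence decays geometrically. Markov's inequality and the Borel--Cantelli lemma finish the proof. \hfill$\square$

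\subsection{Arbitrary Networks}
We begin with two criteria that require nothing of $\delta$.

\begin{prop}\label{univ}
For $p\in(1,2]$ there is $c_{p,T}>0$ such that exponential agreement holds on every connected network whenever $\gamma S(1+S)^{p-1}\le c_{p,T}\,\alpha$.
\end{prop}
{\it Proof.} Take $c=c_{p,T}\le T/2$, so that $\alpha_1=\gamma S/T\le\alpha/2$. Call every repulsion special, and call each attraction special independently with probability $\alpha_1/\alpha$. Per unit edge weight, the special marks have total mean $\alpha_1T-\gamma S=0$ and total $p$th moment $\alpha_1T^p+\gamma S^p\le2c\alpha$.

The other attractions form an independent process with rates $\alpha_0w_e$, where $\alpha_0=\alpha-\alpha_1\ge\alpha/2$. Let $U_{s,t}$ be their product between times $s$ and $t$. Then
\[
x(t)=U_{0,t}x^0-\sum_{\text{special }(s,f,\theta),\ s<t}\theta\,U_{s,t}b_f\,\nabla_fx(s).
\]
Conditionally on the non-special process, the sum is a compensated integral, and (\ref{mart}) applies. Since $U_{s,t}$ is independent of $x(s)$ and has the law of $U_{\alpha_0(t-s)}$, we obtain
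\[
\|\nabla x\|_p\le\|\nabla U_{0,\cdot}\,x^0\|_p+\big(8c\|K_p\|\big)^{1/p}\|\nabla x\|_p .
\]
By Proposition~\ref{kernel}, the last coefficient is at most $1/2$ for a suitable $c$ depending only on $p,T$. The first term is bounded in $\tau$, since pure attraction converges exponentially in mean square on a connected network. Lemma~\ref{suff} applies. \hfill$\square$

\medskip
The second criterion is the standard determinant bound for random matrix products.
\begin{prop}\label{det}
If $T\ne1/2$ and $\alpha\log|1-2T|+\gamma\log(1+2S)>0$, then exponential divergence holds from almost every $x^0$.
\end{prop}
{\it Proof.} An update has determinant $1-2\theta$ on $\mathbf 1^\perp$. By the strong law, $\|\Pi_k\|\ge|\det\Pi_k|^{1/(n-1)}$ grows exponentially a.s. For an independent standard Gaussian $x^0\in\mathbf 1^\perp$, projection on a top singular vector gives $\Prob(|\Pi_kx^0|_2\le k^{-2}\|\Pi_k\|)\le k^{-2}$. The Borel--Cantelli lemma and Fubini's theorem conclude the proof. \hfill$\square$

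\medskip
This contains the divergence criterion of \cite[Theorem~5(iv)]{sjj}. Indeed, the exponent $p^\ast$ there is at most $\gamma$, and its base lies between $1$ and $(1+2S)^2$.

\subsection{Agreement below the Threshold}
Deleting neglect steps changes neither $\gamma/\alpha$ nor the conclusions we seek. In this subsection and the next we therefore take $\beta=0$.

Suppose $0<\gamma/\alpha\le\kappa_\star-\varepsilon$. Choose $p\in(1,2)$ with $\kappa(p)>\kappa_\star-\varepsilon$. There is $\rho<1$, depending only on $T,S,\varepsilon$, such that
\begin{equation}\label{rho}
\E\big[(1-\theta)^p+|\theta|^p\big]\le\rho .
\end{equation}
Since $(1-\theta)^p\ge1-p\theta$, the mean $\mu=\E\theta$ is at least $(1-\rho)/p$. Put $\omega=(p-1)/(2p)$. In this subsection $C$ depends only on $T,S,\varepsilon$, and $C_m$ may also depend on an integer $m$.

Let $P_t=\ee^{-\mu tL}$ and $P_t^0=\operatorname{diag}(\ee^{-\mu d_it})$. For a predictable edge process $g$ define
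\[
\mathcal Sg(t)=-\sum_e\int_0^tP_{t-s}b_e\,\theta g_e(s)\,d\tilde N_e,\qquad
\N g(t)=-\sum_e\int_0^tP^0_{t-s}b_e\,\theta g_e(s)\,d\tilde N_e .
\]
Variation of constants gives $x=P_\cdot x^0+\mathcal S\nabla x$. Inequalities (\ref{mart}) and (\ref{avg}) give
\begin{equation}\label{N}
\|\N g\|_q\le C\|g\|_q,\qquad1\le q\le2.
\end{equation}
The operator $\N$ keeps the noise that has not yet left the node where it was created. The first lemma shows that the rest has a small gradient, whatever the topology.

\begin{lem}\label{far}
$\|\nabla(\mathcal S-\N)g\|_p\le C\delta^\omega\|g\|_p$.
\end{lem}
{\it Proof.} Let $F_t=P_t-P_t^0$. Decomposing at the first jump of the random walk, and using that the columns of $P_t$ sum to one, we find
\[
0\le F_t(i,j)=\int_0^t\mu d_i\ee^{-\mu d_is}\sum_vQ_{iv}P_{t-s}(v,j)\,ds\le\delta .
\]
With $q=(1+p)/2$ it follows that
\[
|b_e^\top F_tb_f|^p\le2(2\delta)^{p-q}\big(|b_e^\top P_tb_f|^q+|b_e^\top P_t^0b_f|^q\big).
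\]
By Jensen's inequality, the first term in parentheses has time integral at most $(T/\mu)K_q(e,f)$. The second has time integral at most $(2/\mu)\sum_{i\in e\cap f}d_i^{-1}$. This last kernel is symmetric and has weighted row sums $4/\mu$, so its norm is at most $4/\mu$. By Proposition~\ref{kernel}, the kernel $K(e,f)=\int_0^\infty|b_e^\top F_tb_f|^pdt$ thus has norm at most $C\delta^{p-q}=C\delta^{p\omega}$. Finally, (\ref{mart}) gives $\langle\nabla(\mathcal S-\N)g\rangle_p\le CK\langle g\rangle_p$. \hfill$\square$

\medskip
We next follow the local noise through several generations. If the last meeting of $i$ before $t$ took place at time $s$, with partner $j$ and mark $\theta$, set
\begin{equation}\label{B}
(\B z)_i(t)=(1-\theta)z_i(s)+\theta z_j(s).
\end{equation}
Set $(\B z)_i(t)=0$ if there was no such meeting. More generally, suppose $v_i(t)$ is the value of a predictable function $\phi_{ij}(s,\theta)$ at that last meeting, and is zero before the first one. The wait until the next meeting of $i$ is independent of the past and has mean $1/d_i$. The compensation formula therefore gives
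\begin{equation}\label{sample}
(\langle v\rangle_q)_i\le\sum_jQ_{ij}\,\E\int_0^\tau\E_\theta|\phi_{ij}(s,\theta)|^qds .
\end{equation}
In particular, $\|\B z\|_p\le C\|z\|_p$.

\begin{lem}\label{local}
For every $m\ge1$,
\[
\|Q\N g\|_p\le C\delta^\omega\|g\|_p,\qquad
\|\B^m\N g\|_p\le\big(C\rho^{m/2}+C_m\delta^\omega\big)\|g\|_p .
\]
\end{lem}
{\it Proof.} Our spaces are the mixed-norm spaces $\ell^{2q}(L^q)$, with $L^q$ taken over the predictable $\sigma$-field. We use complex interpolation \cite{stein56,bp} in the following form. Let $\mathcal A_\zeta$ be a finite linear combination of operators bounded for $q=1,2$, whose coefficients are entire and bounded on $0\le\operatorname{Re}\zeta\le1$. Suppose its norm is at most $M_1$ for $q=1$ when $\operatorname{Re}\zeta=0$, and at most $M_2$ for $q=2$ when $\operatorname{Re}\zeta=1$. Then, at $\zeta_0=2-2/p$, its norm for $q=p$ is at most $M_1^{1-\zeta_0}M_2^{\zeta_0}$.

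Define $\B_\zeta$ by replacing the two coefficients in (\ref{B}) with
\[
\mathsf a=(1-\theta)^{p(1-\zeta/2)},\qquad\mathsf b=\operatorname{sgn}(\theta)\,|\theta|^{p(1-\zeta/2)} .
\]
Then $\B_{\zeta_0}=\B$. The family $\B_\zeta^m\N$ has the required form because $\theta$ takes finitely many values.

\medskip
\noindent Step 1. Let $\operatorname{Re}\zeta=0$. Then $\E|\mathsf a|+\E|\mathsf b|\le\rho$ by (\ref{rho}). By (\ref{sample}), $\langle\B_\zeta z\rangle_1\le(\E|\mathsf a|\,I+\E|\mathsf b|\,Q)\langle z\rangle_1$. Hence
\begin{equation}\label{end1}
\|\B_\zeta^m\N g\|_1\le C\rho^m\|g\|_1 .
\end{equation}

\noindent Step 2. We show that local noise has small neighborhood averages. Put
\[
(\R z)_i(t)=\int_0^td_i\ee^{-d_i(t-s)}z_i(s)\,ds,\qquad\sigma(z)=\sup_{l\ge0}\|Q\R^lz\|_2 .
\]
The operator $\R$ is a contraction, and $\sigma$ is a seminorm with $\|Qz\|_2\le\sigma(z)\le\|z\|_2$. Consider a process of the form
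\begin{equation}\label{noise}
\xi_i(t)=\sum_j\int_0^t\psi\big(d_i(t-s)\big)\phi_{ij}(s,\theta)\,d\tilde N_{\{i,j\}},
\end{equation}
with $\psi\in L^2(0,\infty)$ deterministic and $\phi$ predictable. Let $\Phi_i=\sum_jQ_{ij}\E\int_0^\tau\E_\theta|\phi_{ij}|^2ds$. Each edge enters only two coordinates of $\xi$, so the It\^o isometry gives
\[
(\langle Q\xi\rangle_2)_v\le2|\psi|_{L^2}^2\sum_iQ_{vi}^2\Phi_i\le2\delta|\psi|_{L^2}^2(Q\Phi)_v .
\]
Applying $\R$ to $\xi$ convolves $\psi$ with the probability density $\ee^{-s}$, which does not increase $|\psi|_{L^2}$. Thus
\begin{equation}\label{sigma}
\sigma(\xi)^2\le2\delta\,|\psi|_{L^2}^2\,|\Phi|_{\ell^2(d)} .
\end{equation}
The process $\N g$ has the form (\ref{noise}) with $\psi(s)=\ee^{-\mu s}$ and $\phi_{ij}=\pm\theta g_{ij}$. By (\ref{avg}),
\begin{equation}\label{start}
\sigma(\N g)\le C\sqrt\delta\,\|g\|_2 .
\end{equation}
Interpolating with $\|Q\N g\|_1\le C\|g\|_1$ proves the first assertion, since $\zeta_0/2\geq\omega$ and $\delta\le1$.

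\medskip
\noindent Step 3. Let $\operatorname{Re}\zeta=1$, so that $\E|\mathsf a|^2+\E|\mathsf b|^2\le\rho$. Put $v=\B_\zeta z$. Expanding the square in (\ref{sample}), and summing the cross term over $j$ before estimating it, we get coordinatewise
\[
\langle v\rangle_2\le\E|\mathsf a|^2\langle z\rangle_2+\E|\mathsf b|^2Q\langle z\rangle_2+\rho\sqrt{\langle z\rangle_2\langle Qz\rangle_2}.
\]
Hence $\|v\|_2^2\le\rho\|z\|_2^2+\rho\|z\|_2\|Qz\|_2$, and so
\begin{equation}\label{rec1}
\|\B_\zeta z\|_2\le\sqrt\rho\,\|z\|_2+\sigma(z)\le2\|z\|_2 .
\end{equation}
At a meeting with $j$, the coordinate $v_i$ jumps by $\phi_{ij}=\mathsf az_i+\mathsf bz_j-v_i$. Compensating these jumps gives
\[
v=(\E\mathsf a)\R z+(\E\mathsf b)\R Qz+\xi,
\]
where $\xi$ has the form (\ref{noise}) with $\psi(s)=\ee^{-s}$ and $|\Phi|_{\ell^2(d)}\le C\|z\|_2^2$. We have $|\E\mathsf a|,|\E\mathsf b|\le1$, $\sigma(\R z)\le\sigma(z)$ and $\sigma(\R Qz)\le\|Qz\|_2\le\sigma(z)$. By (\ref{sigma}),
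\begin{equation}\label{rec2}
\sigma(\B_\zeta z)\le2\sigma(z)+C\sqrt\delta\,\|z\|_2 .
\end{equation}
Induction from (\ref{N}) and (\ref{start}), using (\ref{rec1}) and (\ref{rec2}), yields $\sigma(\B_\zeta^l\N g)\le C_l\sqrt\delta\|g\|_2$ for every $l$. Substituting this in (\ref{rec1}), we obtain
\[
\|\B_\zeta^m\N g\|_2\le\big(C\rho^{m/2}+C_m\sqrt\delta\big)\|g\|_2 .
\]
Interpolation with (\ref{end1}) proves the second assertion. \hfill$\square$

\begin{prop}\label{agree}
There is $\delta_0=\delta_0(T,S,\varepsilon)>0$ such that, if $\delta\le\delta_0$ and $\gamma/\alpha\le\kappa_\star-\varepsilon$, then $\E\HH(k)^p$ decays geometrically and exponential agreement holds.
\end{prop}
{\it Proof.} Write $x=z+u$ with $z=\N\nabla x$. Put $X=\|\nabla x\|_p$ and $X_0=\|\nabla P_\cdot x^0\|_p$. Lemmas~\ref{far} and \ref{local} give
\begin{equation}\label{small}
\|\nabla u\|_p+\|Qz\|_p\le X_0+C\delta^\omega X .
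\end{equation}
At a meeting with $j$, the coordinate $z_i$ jumps by $\theta(x_j-x_i)$. Between the meetings of $i$,
\[
\dot z_i=-\mu d_iz_i-\mu d_i\big((Qx)_i-x_i\big)=-\mu d_ir_i,\qquad r=Qz+Qu-u .
\]
With $(s,j,\theta)$ as in (\ref{B}), this means that $z=\B z+h$, where
\[
h_i(t)=\theta\big(u_j(s)-u_i(s)\big)-\mu d_i\int_s^tr_i(t')\,dt' .
\]
Before the first meeting of $i$, the first term is absent and $s=0$.

By (\ref{sample}) and (\ref{avg}), the first term has norm at most $C\|\nabla u\|_p$. The second is bounded in absolute value by
\[
\mu d_i\int_0^t|r_i(t-a)|\,\mathbf 1_{\{i\text{ has no meeting in }[t-a,t)\}}\,da .
\]
The event in the indicator is independent of $r_i(t-a)$ and has probability $\ee^{-d_ia}$. By Minkowski's inequality and $\int_0^\infty d_i\ee^{-d_ia/p}da=p$, the second term has norm at most $\mu p\|r\|_p$. From (\ref{basic}) and (\ref{small}) we conclude that $\|h\|_p\le C(X_0+\delta^\omega X)$.

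Iterating $z=\B z+h$ gives $z=\B^m\N\nabla x+\sum_{l<m}\B^lh$. By Lemma~\ref{local},
\[
X\le2\|z\|_p+\|\nabla u\|_p\le\big(C\rho^{m/2}+C_m\delta^\omega\big)X+C_mX_0 .
\]
Choose first $m$ and then $\delta_0$ so that the coefficient of $X$ is at most $1/2$. As $X$ is finite, $X\le2C_mX_0$. Connectivity and $\mu>0$ make $X_0$ bounded in $\tau$, so Lemma~\ref{suff} applies. \hfill$\square$

\subsection{Disagreement above the Threshold}
We now construct a norm whose logarithm has positive drift at every nonconstant state. Recall that $\beta=0$. For an even function $g$, let
\[
\mathcal Tg(s)=\E\big[g((1-\theta)s)+g(\theta s)\big].
\]
Let $h$ be the Huber function, equal to $s^2$ for $|s|\le1$ and to $2|s|-1$ otherwise.

\begin{lem}\label{orlicz}
Suppose $D_\star>0$. There is an even, convex, Lipschitz $C^1$ function $g$ with the following properties, for some $c_0,c_1>0$:
\begin{itemize}
\item[(i)] $g(s)=c_0s^2$ near zero, and $g(s)-c_1|s|$ is bounded;
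\item[(ii)] $g(s)\le sg'(s)\le2g(s)$;
\item[(iii)] $\mathcal Tg-g\ge h$.
\end{itemize}
\end{lem}
{\it Proof.} Let $h_0(s)=\min(s^2,|s|)$. Then $h_0\le h\le2h_0$ and $h_0(as)\ge h_0(a)h_0(s)$. Let $Y$ equal $1-\theta$ or $|\theta|$ according to a fair coin, and let $Z_m$ be a sum of $m$ independent copies of $\log Y$. Then
\[
\mathcal T^mh(s)\ge\tfrac12h(s)\,2^m\,\E h_0(\ee^{Z_m}).
\]
Let $p$ minimize $D$ on $[1,2]$. As in Cram\'er's theorem, tilt the law of $Y$ by the density $2Y^p/(1+D_\star)$. With $\hat\E$ the tilted expectation,
\[
2^m\,\E h_0(\ee^{Z_m})=(1+D_\star)^m\,\hat\E\exp\big(\min\{(2-p)Z_m,(1-p)Z_m\}\big).
\]
The tilted mean of $\log Y$ is $\nu=D'(p)/(1+D_\star)$. It is zero if $1<p<2$, nonnegative if $p=1$, and nonpositive if $p=2$. In each case $\min\{(2-p)\nu,(1-p)\nu\}=0$. By the law of large numbers, the last expectation is at least $\ee^{-o(m)}$. Hence $\mathcal T^mh\ge2h$ for some $m$.

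Take $g=\sum_{l=0}^{m-1}\mathcal T^lh$. Then $\mathcal Tg-g=\mathcal T^mh-h\ge h$. The other properties hold because $g$ is a finite positive combination of dilates of $h$. \hfill$\square$

\begin{prop}\label{diverge}
Let $T\ne1/2$. There is $\delta_0=\delta_0(T,S,\varepsilon)>0$ such that, if $\delta\le\delta_0$ and $\gamma/\alpha\ge\kappa_\star+\varepsilon$, then exponential divergence holds from every nonconstant $x^0$.
\end{prop}
{\it Proof.} There are three steps.

\medskip
\noindent Step 1. Take $g$ from Lemma~\ref{orlicz} for the ratio $\kappa_\star+\varepsilon$. Put
\[
G(x)=\sum_ig(x_i),\qquad\Gamma(x)=\sum_ix_ig'(x_i),
\]
so that $G\le\Gamma\le2G$. For a large constant $M$, chosen below, let $V$ be the Luxemburg norm defined by $G(x/V(x))=M$.

An update on $\{i,j\}$ produces $x'=(1-\theta)x+\theta\tilde x$, where $\tilde x$ is $x$ with coordinates $i,j$ exchanged. Since $V(\tilde x)=V(x)$, the triangle inequality gives
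\begin{equation}\label{ratio}
\frac{V(x')}{V(x)}\in\big[|1-2T|,1\big]\ \text{ under attraction},\qquad
\frac{V(x')}{V(x)}\in[1,1+2S]\ \text{ under repulsion}.
\end{equation}
The drift of $\log V$ is therefore nondecreasing in $\gamma$. It suffices to prove that it is positive when $\gamma/\alpha=\kappa_\star+\varepsilon$.

Normalize $V(x)=1$, and write $\Delta=G(x')-M$ and $\ell=\log V(x')$. The function $t\mapsto G(\ee^{-t}x')$ is convex and equals $M$ at $t=\ell$. Its tangent at zero gives
\begin{equation}\label{tangent}
\ell\ge\Delta/\Gamma(x').
\end{equation}
If $|x_i|,|x_j|\le R$, then $|\Delta|$ and $|\Gamma(x')-\Gamma(x)|$ are at most a constant $C_R$ independent of $M$. For $M\ge2C_R$ we then have
\begin{equation}\label{linear}
\ell\ge\frac{\Delta-2C_R|\Delta|/M}{\Gamma(x)},\qquad M\le\Gamma(x)\le2M .
\end{equation}

\noindent Step 2. We estimate the drift on one edge. The constants $s_0,\eta,R,M$ are chosen in this order, with $0<\eta\le s_0\le R$, and depend only on $T,S,\varepsilon$. Choose $s_0$ so that $g(s)=c_0s^2$ for $|s|\le(1+2S)s_0$.

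\begin{itemize}
\item[(a)] Suppose $|x_i|,|x_j|\le s_0$. Then $\Delta=-2c_0\theta(1-\theta)(x_i-x_j)^2$. Its mean is $2c_0D_0(x_i-x_j)^2$, and $2D_0\ge D_\star>0$. For large $M$, (\ref{linear}) gives $\E\ell\ge0$, with strict inequality if $x_i\ne x_j$.

\item[(b)] Suppose $s_0<|x_i|\le R$ and $|x_j|\le\eta$. Since $g$ is Lipschitz,
\[
\E\Delta\ge\mathcal Tg(x_i)-g(x_i)-C\eta\ge h(s_0)/2
\]
for a small $\eta$ that does not depend on $R$. For large $M$, (\ref{linear}) gives $\E\ell\ge h(s_0)/(8M)$.

\item[(c)] Suppose $|x_i|>R$ and $|x_j|\le\eta$. By Lemma~\ref{orlicz}(i), there is $C_1$ independent of $R,M$ such that $|\Delta|\le C_1$ under attraction, and $\Delta\ge\Delta_0:=2c_1SR-C_1$ under repulsion. Choose $R$ so that $\gamma\Delta_0/4\ge2C_1+1$, and take $M\ge\max(2C_1,\Delta_0)$. By (\ref{tangent}), attraction gives $\ell\ge-2C_1/M$, and repulsion gives
\[
\ell\ge\frac{\Delta}{2(M+\Delta)}\ge\frac{\Delta_0}{4M}.
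\]
Thus $\E\ell\ge1/M$.
\end{itemize}
Fix $M$ large enough for all three cases. In (b) and (c) the drift is then at least some $c=c(T,S,\varepsilon)>0$.

\medskip
\noindent Step 3. We sum over edges. Let $I=\{i:|x_i|>s_0\}$ and $J=\{j:|x_j|>\eta\}\supseteq I$. Since $G(x)=M$, the set $J$ has at most $M'=M/g(\eta)$ elements. For $i\in I$, the edges from $i$ to $J$ have total weight at most $\delta M'd_i$, and on them we use (\ref{ratio}). The other edges at $i$ fall under (b) or (c). Edges disjoint from $I$ fall under (a). Writing $\ell_e$ for the increment on edge $e$, we get
\[
\sum_ew_e\,\E\ell_e\ge\sum_{i\in I}d_i\Big(c(1-\delta M')+\delta M'\log|1-2T|\Big).
\]
Choose $\delta_0$ so that the bracket is positive for $\delta\le\delta_0$. The drift is then positive if $I\neq\emptyset$. If $I=\emptyset$ and $x$ is nonconstant, it is positive by (a) and connectivity.

The average of the states is conserved, so we may assume $x^0\perp\mathbf 1$. By continuity, the drift has a positive minimum on the compact set $\{x\perp\mathbf 1:V(x)=1\}$. The increments of $\log V(x(k))$ are bounded by (\ref{ratio}). The strong law for bounded martingale differences gives $\liminf_kk^{-1}\log V(x(k))>0$ a.s. On $\mathbf 1^\perp$, the norm $V$ is equivalent to $\max_ix_i-\min_ix_i$, and the proof is complete. \hfill$\square$

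\subsection{The Critical Measure}
Propositions~\ref{agree} and \ref{diverge} together give the main result.

\begin{thm}\label{main}
Let $T\in(0,1)$, $S>0$ and $\varepsilon>0$. There is $\delta_0=\delta_0(T,S,\varepsilon)>0$ such that the following holds under {\bf A1} and {\bf A2}, for every $n$ and every network with $\delta\le\delta_0$.
\begin{itemize}
\item[(i)] If $\gamma/\alpha\le\kappa_\star-\varepsilon$, then $\HH(k)\to0$ exponentially a.s.\ for every initial state. Moreover, $\E\HH(k)^p\to0$ geometrically for some $p\in(1,2)$.
\item[(ii)] If $\gamma/\alpha\ge\kappa_\star+\varepsilon$ and $T\ne1/2$, then $\HH(k)\to\infty$ exponentially a.s.\ for every nonconstant initial state.
\end{itemize}
\end{thm}

Since $D$ is convex, $\kappa_\star>\kappa_0$ exactly when $D'(2)>0$ at $\gamma/\alpha=\kappa_0$. For large $S$ the two thresholds have different orders. Let $H_T=-T\log T-(1-T)\log(1-T)$. The numerator of $\kappa(p)$ is at most $(p-1)H_T$ by concavity, and the denominator is at least $2S^p$. Maximizing the quotient gives an upper bound, which the choice $p=1+1/\log S$ matches. Hence
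\begin{equation}\label{asym}
\kappa_\star\sim\frac{H_T}{2\ee\,S\log S},\qquad\kappa_0\sim\frac{T(1-T)}{S^2}\qquad(S\to\infty).
\end{equation}

Let $\kappa_{\rm all}$ be the supremum of the numbers $\kappa$ such that $\gamma/\alpha\le\kappa$ guarantees $\HH(k)\to0$ a.s.\ on every connected network and from every initial state. Proposition~\ref{univ}, Theorem~\ref{main}(ii) and (\ref{asym}) determine its exponent.

\begin{thm}\label{all}
Let $T\in(0,1)$ with $T\ne1/2$. For every $p\in(1,2]$ and $S>0$,
\[
\frac{c_{p,T}}{S(1+S)^{p-1}}\le\kappa_{\rm all}\le\kappa_\star .
\]
In particular, $\kappa_{\rm all}=S^{-1+o(1)}$ as $S\to\infty$ with $T$ fixed.
\end{thm}

\begin{remark}\label{sharp}
Both restrictions in Theorem~\ref{main}(ii) are needed. If $T=1/2$ and the network is complete on $2^m$ nodes, averaging along the successive directions of a hypercube gives exact agreement. This finite sequence of updates eventually occurs a.s., whatever $S$ is; see \cite{beliefs}.

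Next, fix any network and let $\lambda_2>0$ be the second smallest eigenvalue of $L$. On $\mathbf 1^\perp$, the drift of $\log|x(k)|_2$ is at most $\gamma\log(1+2S)-\alpha T(1-T)\lambda_2/n$. For $\gamma/\alpha=1/S$ and large $S$ this network reaches agreement, although $\gamma/\alpha>\kappa_\star$. So no measure that ignores the network can decide the a.s.\ behavior on all networks.
\end{remark}

\begin{remark}
If $\kappa_0<\gamma/\alpha<\kappa_\star$ and $\delta$ is small, then $\E\HH(k)\to0$, while $\E\HH(k)^2\to\infty$ for nonconstant $x^0$. The divergence in expectation asserted in \cite[Theorem~5(ii)]{sjj} must therefore be read as a statement about the second moment, which is the quantity estimated in its proof.
\end{remark}

\subsection{Numerical Example}
The table evaluates the two thresholds for $T=1/4$.
\[
\begin{array}{c|cccc}
S&(\sqrt7-2)/4&10&100&1000\\\hline
\kappa_0&1&1.7\times10^{-3}&1.9\times10^{-5}&1.9\times10^{-7}\\
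\kappa_\star&1&3.6\times10^{-3}&2.0\times10^{-4}&1.4\times10^{-5}
\end{array}
\]
The first column has the critical parameters simulated in \cite{sjj}. There the maximum of $\kappa(p)$ is at $p=2$, so $D_0$ is also the a.s.\ critical measure in the limit of large degree. In the last column, networks of large degree tolerate about $75$ times the ratio allowed by the mean-square criterion.

\section{Conclusions}
We located the a.s.\ transition of symmetric attraction--repulsion gossip, for $T\ne1/2$, in the limit where all meeting shares are small. It is given by the sign of $D_\star$, uniformly over the size and shape of the network. For arbitrary connected networks we found the optimal exponent of $S$ in an agreement guarantee that ignores the topology. We have not determined the best $\delta_0$, the behavior at $D_\star=0$, or the exact value of $\kappa_{\rm all}$. Asymmetric updates and links with fixed signs also remain to be treated.

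\end{document}
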